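# Causal masking, parallel computation, and linear depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Unmasked transformers simulate constant-round Massively Parallel Computation (MPC) in constant depth. We show that the causal mask used in language models destroys this ability. There are functions of $N$ tokens, computed in constantly many MPC rounds and by a two-layer unmasked transformer of constant width, for which a causal transformer needs
$$\text{depth}\times\text{width}\times(1+\text{number of extra tokens})=\Omega(N).$$
The bound is optimal, holds at every depth, and assumes no complexity conjecture. We prove it in three settings: finite precision with black-box access to the protocol, exact real arithmetic, and high-accuracy approximation with bounded weights. We also determine the depth–width trade-off for an explicit task. Reporting one entry of a matrix–vector product given in the prompt takes a single-headed causal transformer of width $m=O(N^{1/4})$ depth $\Theta(\sqrt N/m^2)$, while two unmasked layers suffice.

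## 1 Introduction

Sanford, Hsu, and Telgarsky (2024) proposed parallelism as the property that sets transformers apart from other sequence models. Their main evidence is a two-way simulation between transformers and the MPC model of Karloff et al. (2010). It turns parallel algorithms into shallow transformers, and conjectured limits of parallel algorithms into depth lower bounds.

The two directions treat masking differently. MPC simulates masked and unmasked transformers alike, but the transformers that simulate MPC are unmasked. Language models are causally masked: no position sees the positions after it. The correspondence therefore bounds what they can do without showing that they inherit the power of parallel computation.

One might expect the mask to be cheap. The last position sees the whole input, and Sanford et al. show that pointer doubling runs under the mask. The known limitation of multi-layer causal transformers, due to Chen et al. (2024), concerns a task that becomes easy with one more layer. These results are consistent with a causal simulation of MPC that loses only a logarithmic factor in depth.

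We show that the loss can be linear in the context length. Suppose that a prompt consists of data followed by a short question. A parallel computer broadcasts the question and lets every machine work on it. A causal transformer has finished processing the data before the question arrives. Everything that depends on the question must be done at the last few positions, which can only send attention queries to a fixed cache. We prove that, even for a linear function of the data, they may have no better strategy than reading all of it.

### 1.1 Our results

Our task is to output $\sum_j Z_{xj}y_j$, given data $y_1,\dots,y_n$ followed by a row index $x$. Let $L$ be the depth, $H$ the number of heads, $m$ the embedding dimension, and $t$ the number of extra tokens after the question.

1. **Causal transformers do not simulate MPC (Section 3).** For a random fixed matrix $Z$, the task needs linear size in each setting below. Without the mask it needs $L=2$, $H=1$, and $m=2$.

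| | Arithmetic | Element-wise maps | Accuracy | Lower bound |
|---|---|---|---|---|
| Theorem 3.3 | $p$-bit | arbitrary on the data, black-box in $Z$ afterwards | correct on $2/3$ of inputs | $(t+1)mHLp=\Omega(N)$ |
| Theorem 3.4 | real | arbitrary piecewise Lipschitz | exact | $(t+1)mHL=\Omega(N)$ |
| Theorem 3.5 | real | $B$-regular, e.g. bounded-weight MLPs | mean error $(BN)^{-O(L)}$ | $(t+1)mHL=\Omega(N)$ |

2. **Explicit tasks and matching constructions (Section 4).** The linear bounds are optimal. In exact arithmetic, the linear bound also holds for evaluating an explicit sum of sinusoids. When a square matrix $Z$ is part of the prompt, $LHm^2=\Theta(\sqrt N)$ is necessary and sufficient.

The first two theorems allow the extra tokens to be a generated chain of thought. They thus address, at every depth, the question of Sanford et al. about chain of thought beyond one layer. The third theorem allows blank tokens.

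Each theorem restricts the element-wise maps in some way. We do not settle the finite-precision model with completely arbitrary maps, and we return to that case in Section 5.

### 1.2 Related work

The simulation of MPC by transformers was sharpened by Sanford, Fatemi, et al. (2024) and extended to nearest-neighbor attention by Liu et al. (2025). Both use unmasked attention. Merrill and Sabharwal (2025) simulate an $L$-layer unmasked hard-attention transformer by a causal one with $LN$ padding tokens. In our settings, nearly linear padding is necessary already for $L=2$, even if the simulator may have depth and width $N^{o(1)}$.

The closest lower bound is that of Chen et al. (2024). They prove that $L$-layer causal transformers need $mHp>N^{2^{-4L}}$ for a composition task that unmasked transformers solve in depth $O(\log L)$. Their theorem allows arbitrary finite-precision maps, so ours do not subsume it. It gives nothing beyond depth about $\log\log N$, whereas ours remain nontrivial up to nearly linear depth.

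Ewer et al. (2024) show that certain encoders have no exactly equivalent decoder over all sequence lengths. They also derive a linear depth bound for a counting task from a conjecture about that task. Chain-of-thought lower bounds are known for unique hard attention (Amiri et al., 2025) and for models of bounded attention bandwidth (Tomlinson et al., 2026). Ok and Lee (2026) give experimental evidence that the mask makes language models sensitive to prompt order.

The order "matrix, vector, index" comes from the multiphase problem of Pătraşcu (2010). Polynomial lower bounds for that problem are known for restricted data structures (Ko and Weinstein, 2020), and polylogarithmic ones in general (Ko, 2026). Chung et al. (2020) used random oracles to prove lower bounds for MPC itself.

Our finite-precision proof combines presampling (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018) with the discrepancy of inner product (Chor and Goldreich, 1988). Our real-valued proofs adapt two classical ideas: linearizing a computation of a linear map (Strassen, 1973) and counting parameters (Valiant, 1977). The chain rule we need is a simple relative of that of Ambrosio and Dal Maso (1990). Approximation is handled through differences of convex functions (Hartman, 1959; Veselý and Zajíček, 1989).

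## 2 Preliminaries

Vector norms are Euclidean and matrix norms are operator norms, unless indicated otherwise.

### 2.1 Transformers

**Definition 2.1 (Transformer).** On input $u\in\mathbb R^N$, set $X_i^0=(u_i,0,\dots,0)\in\mathbb R^m$. In layer $\ell\in[L]$, each head $h\in[H]$ applies three maps to $X_i^{\ell-1}$ to obtain $q_i,k_i,v_i\in\mathbb R^m$, and outputs
$$o_i^{\ell,h}=\sum_{j\in S_i}e^{q_i^\top k_j-\lambda_i}\,v_j,\qquad \lambda_i=\log\sum_{j\in S_i}e^{q_i^\top k_j}.$$
Then $X_i^\ell=\phi_i^\ell(X_i^{\ell-1},o_i^{\ell,1},\dots,o_i^{\ell,H})\in\mathbb R^m$. The answer is the first coordinate of $X^L$ at the last position.

Position $i$ *sees* all positions in an *unmasked* transformer, and positions $1,\dots,i$ in a *causal* one. For a *softmax* head, $S_i$ consists of all positions that $i$ sees. For a *hardmax* head, it consists of those among them that maximize $q_i^\top k_j$.

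The query, key, and value maps and the maps $\phi_i^\ell$ are called *element-wise*. They may vary with the position, layer, and head. The residual connections and output MLP of Sanford et al. (2024) are special choices of $\phi_i^\ell$.

**Extra tokens.** A causal transformer may append $t$ positions before answering. They are *blank* if their initial states are zero. They are *generated* if $X_{i+1}^0=\psi_i(X_i^L)$ for further element-wise maps $\psi_i$. Generated tokens cover blank tokens, greedy decoding, and continuous chains of thought.

**Modeling assumptions.** Some assumption must prevent a single real number from storing the entire input. We consider three.

In the *$p$-bit model*, all vector entries are integer multiples of $2^{-p}$ of magnitude at most $2^p$. Heads use softmax, and their exact outputs are rounded to the nearest such number, with ties rounded up.

In the *real model*, arithmetic is exact and every element-wise map is *piecewise Lipschitz*. This means that its domain is a countable union of sets on each of which it is Lipschitz. No bound is placed on the Lipschitz constants. The class contains all continuously differentiable maps, ReLU networks of any size, rounding, lookup tables, and discrete routing among experts.

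The third assumption is quantitative. For a map $G$ on a convex set, write
$$\Delta_G(a,b,s)=sG(a)+(1-s)G(b)-G(sa+(1-s)b),\qquad s\in[0,1].$$

**Definition 2.2 (Regularity).** A map $G$ is *$B$-regular* if it is $B$-Lipschitz and some $B$-Lipschitz real function $\gamma$ satisfies $\|\Delta_G\|\le\Delta_\gamma$ everywhere. We call $\gamma$ a *control* for $G$.

A transformer is *$B$-regular* if:

- its heads use softmax;
- all states, queries, keys, and values have norm at most $B$ on admissible inputs; and
- each element-wise map is $B$-regular on a convex set containing its arguments.

Affine maps have control $0$, and coordinate-wise ReLU has control $\sum_i\max(a_i,0)$. A map with second derivative bounded by $M$ has control $M\|a\|^2/2$. Regularity is preserved by composition (Lemma D.1). Hence constant-depth MLPs with polynomial width and weights, and ReLU, GELU, or gated activations, are $\mathrm{poly}(N)$-regular on balls of polynomial radius. So is layer normalization with an inverse-polynomial stabilizer.

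### 2.2 Massively Parallel Computation model

An MPC protocol spreads $N$ input words over machines with $O(N^\delta)$ words of memory each, where $\delta\in(0,1)$ is constant. In every round, each machine applies an arbitrary local function to its memory, and then sends and receives $O(N^\delta)$ words. Words have $O(\log N)$ bits for discrete inputs, and are real numbers for real inputs. All our protocols use $O(N^{1-\delta})$ machines.

### 2.3 Matrix–vector products as sequential inputs

For $Z\in[-1,1]^{R\times n}$, $y\in[-1,1]^n$, and $x\in[R]$, let
$$f_Z(y,x)=\sum_{j=1}^n Z_{xj}\,y_j .$$

- In the *stored task*, $Z$ is fixed and the model may depend on it. The prompt is $(y_1,\dots,y_n,x)$, so $N=n+1$.
- The *binary stored task* is the same, except that $Z$ and $y$ have entries in $\{0,1\}$ and the answer is $f_Z(y,x)\bmod 2$.
- In the *in-context task*, the prompt is $(Z_{11},\dots,Z_{Rn},y_1,\dots,y_n,x)$, so $N=Rn+n+1$.

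The positions holding $y$ are the *data positions*, and any earlier positions form the *prefix*. The position holding $x$ and the $t$ extra positions are the *question positions*.

## 3 Separating causal transformers from MPC

### 3.1 Constant depth without a mask

**Proposition 3.1.**

1. The stored task is solved exactly by a $\mathrm{poly}(NR)$-regular unmasked transformer with $L=2$, $H=1$, $m=2$. The same dimensions suffice for the binary stored task with $p=O(\log NR)$, and each element-wise map then reads at most one row of $Z$.
2. The in-context task is solved exactly by an unmasked transformer with $L=2$, $H=2$, $m=O(1)$. For $\varepsilon\in(0,1)$, it is solved to error $\varepsilon$ by a $\mathrm{poly}(N)\log(2/\varepsilon)$-regular one of the same dimensions.
3. For $R\le\mathrm{poly}(N)$, all three tasks have $O(1/\delta)$-round MPC protocols.

Each construction broadcasts $x$, forms the products $Z_{xj}y_j$ in parallel, and adds them. Appendix A gives the details.

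### 3.2 Black-box simulation at finite precision

The simulation of Sanford et al. (2024) calls the machines' local functions as subroutines inside the element-wise maps. We show that no causal simulation of this kind is efficient.

**Definition 3.2.** Fix a universal programming language. A $p$-bit transformer has *$P$-bounded access* to $Z$ if one program of at most $P$ bits evaluates all element-wise maps at the question positions, reading at most $P$ rows of $Z$ per evaluation.

The program may depend on $Z$, choose rows adaptively, and run for any length of time. The maps at the data positions are unrestricted.

**Theorem 3.3.** There is a constant $c>0$ with the following property. Let $P\ge n^2$ be an integer, let $R=P^4$, and draw $Z\in\{0,1\}^{R\times n}$ uniformly. With probability $1-O(1/n)$, every causal $p$-bit transformer with $p\ge\log_2R$, $t$ generated tokens, and $P$-bounded access to $Z$ that solves the binary stored task on at least $2/3$ of its inputs satisfies
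$$(t+1)\,mHLp\ \ge\ cn .$$

**Theorem 3.3 proof overview.** The question positions learn about $y$ through a short conversation with the cache. Inner product has no short protocol, but that fact does not apply directly, because the cache depends on both $y$ and $Z$.

To remove this dependence, we resample row $x$ after the cache has been built. The cache is much smaller than $Z$ and was built without knowledge of $x$, so a program that reads few rows cannot detect the change. It must therefore compute the inner product of $y$ with the new, independent row. The proof is in Appendix B.

**Application: no causal version of the MPC simulation.** Consider any compiler from MPC protocols to causal transformers whose element-wise maps are programs of length at most $N^a$, making at most $N^a$ calls to the local functions. Take $P=\lceil N^{a+2}\rceil$ and compile the constant-round protocol of Proposition 3.1. By Theorem 3.3, at logarithmic precision the result has $(t+1)mHL=\Omega(N/\log N)$.

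### 3.3 Exact computation over the reals

In the real model, all maps may depend on $Z$ in any way. The relevant measure of size is
$$\mathcal D=10\,nLHm^2+4\,R\,(t+1)LHm. \tag{1}$$

**Theorem 3.4.** For all $n,R$ there is a nowhere dense set $\mathcal E\subset\mathbb R^{R\times n}$ of measure zero such that the following holds for every $Z\notin\mathcal E$. Consider a causal transformer in the real model, with any fixed prefix and $t$ generated tokens. If it outputs $f_Z(y,x)$ for all $x\in[R]$ and all $y$ in a set of positive measure, then $\mathcal D\ge Rn$.

**Theorem 3.4 proof overview.** We differentiate the computation with respect to $y$ at a typical point. The $R$ gradients of the output are the rows of $Z$. We then count the parameters needed to describe those gradients.

An element-wise map, however complicated, contributes only a matrix. The attention weights are determined by the queries, keys, and normalizers. The entire prefix contributes one $m\times m$ matrix to each head evaluation at a data position.

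Causality makes all parameters at the data positions common to the $R$ questions. This gives the first term of (1). Each question adds only $O(m)$ parameters per head evaluation, which gives the second term. Fewer than $Rn$ parameters describe only a null set of matrices. The proof is in Appendix C.

### 3.4 Approximation with bounded weights

**Theorem 3.5.** There is a constant $C$ with the following property. Fix $n$, $R$, and $N\ge n+1$, and draw $Z\in[-1,1]^{R\times n}$ uniformly. With probability at least $1-1/N$, the following holds for all integers $B\ge1$. Every $B$-regular causal transformer $T$, with any fixed prefix of length $N-n-1$ and $t$ blank tokens, that achieves
$$\mathbb E_{y,x}\,|T(y,x)-f_Z(y,x)|\le(2BNR)^{-CL}$$
for uniform $y$ and $x$ has $\mathcal D>Rn/2$.

When $B$ and $R$ are polynomial in $N$, the error threshold is inverse-polynomial at constant depth and inverse-quasipolynomial at polylogarithmic depth. The unmasked constructions meet it with polynomial $B$.

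**Theorem 3.5 proof overview.** A deep network can have exponentially many kinks, so a good point for linearization has to be found. We bound the non-linearity of all hidden vectors by one convex function. Its second differences telescope along lines, so at a typical point the whole computation is nearly affine on a ball of radius $(BNR)^{-O(L)}$. A covering argument then replaces the dimension count. The proof is in Appendix D.

**Corollary 3.6.** Take $R=n^2$. Under the hypotheses of either Theorem 3.4 or Theorem 3.5,
$$(t+1)\,mHL\ge n/28 .$$

*Proof.* This is trivial if $m>n$. Otherwise $nm\le R$, so $Rn/2\le\mathcal D\le14R(t+1)LHm$. ∎

None of the three lower bounds uses the mask among the data positions. The same proofs apply to models that encode the data bidirectionally, provided that they do so before seeing the question.

## 4 Explicit tasks and matching constructions

### 4.1 Linear size for a sum of sinusoids

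For $y\in[-1,1]^n$ and $x\in\mathbb N$, let
$$g(y,x)=\sum_{j=1}^n y_j\cos(2^{j/n}x).$$
The construction of Proposition 3.1(1) computes $g$ with two unmasked layers, one head, and $m=2$.

**Corollary 4.1.** Every causal transformer in the real model that computes $g$ with $t$ generated tokens has $(t+1)mHL\ge n/28$.

*Proof.* The numbers $2^{1/n},\dots,2^{n/n}$ are algebraic and linearly independent over $\mathbb Q$, so they remain independent when $\pi$ is added. By Kronecker's theorem, the vectors $(\cos(2^{j/n}x))_{j\in[n]}$, $x\in\mathbb N$, are dense in $[-1,1]^n$. Since $\mathcal E$ is nowhere dense, some $R=n^2$ of them form a matrix outside $\mathcal E$. Relabel those questions by $[R]$ and apply Corollary 3.6. ∎

This argument uses very large values of $x$. The next task has polynomially bounded inputs.

### 4.2 Optimal depth and width for in-context multiplication

**Proposition 4.2.** Let $b\ge1$ be an integer and let $\varepsilon\in(0,1)$. There are $\mathrm{poly}(NR)\log(2/\varepsilon)$-regular causal transformers with $H=1$, $m=O(b)$, and error at most $\varepsilon$ that solve:

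1. the stored and in-context tasks with $t$ blank tokens and $L=O(\lceil n/(b(t+1))\rceil)$;
2. the in-context task with $t=0$ and $L=O(R/b^2)$, provided $b\mid n$ and $b^2\mid R$.

The first construction is exact when hardmax is allowed. For the binary stored task with $p$ at least a large constant times $\log NR$, its depth can be reduced to $O(\lceil n/(bp(t+1))\rceil)$.

Part 1 shows that the linear bounds of Section 3 are optimal. Part 2 shows that the factor $m^2$ in (1) is necessary: one softmax head can apply a $b\times b$ block of the prefix to a vector. Appendix A proves both parts.

**Corollary 4.3.** Let $R=n$, so that $N=\Theta(n^2)$, and let $t=0$. Suppose that a causal transformer solves the in-context task exactly in the real model, or is $B$-regular with mean error at most $\frac12(2BNR)^{-CL}$ over uniform $Z,y,x$. Then
$$LHm^2\ge n/28 .$$
Conversely, whenever $b^2\mid n$, this mean error is achieved with $B=\mathrm{poly}(N)$, $H=1$, $m=O(b)$, and $L=O(n/b^2)$.

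*Proof.* In the exact case, fix the prefix to a matrix outside $\mathcal E$. In the approximate case, Markov's inequality shows that at least half of all matrices have conditional mean error at most $(2BNR)^{-CL}$. Fix the prefix to one of these for which the conclusion of Theorem 3.5 holds. In both cases, $n^2/2\le\mathcal D\le14nLHm^2$. The converse is Proposition 4.2(2). ∎

With one head, constant width thus requires depth $\Omega(\sqrt N)$, and polylogarithmic depth requires width $N^{1/4-o(1)}$.

### 4.3 Limitations of chain of thought at any depth

**Corollary 4.4.** Fix $\delta\in(0,1/2)$ and let $R=\lceil n^\delta\rceil$. A causal transformer in the real model with $LHm^2\le R/20$ needs $\Omega(N^{1-2\delta})$ generated tokens to solve the in-context task.

*Proof.* Fix the prefix to a matrix outside $\mathcal E$. The first term of (1) is at most $Rn/2$, so Theorem 3.4 gives $t+1\ge n/(8LHm)\ge n/R$. Finally, $N=\Theta(n^{1+\delta})$. ∎

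## 5 Conclusion and future work

Under a causal mask, a position can work only on questions that precede it. We have shown that this restriction can turn a constant-round parallel computation into one of linear depth, and that width and chain of thought reduce the depth only proportionally. For the stored task, placing $x$ before the data restores the two-layer solution. Moving one token can therefore change the required depth from $2$ to $\Omega(N)$.

The main remaining case is finite precision with completely arbitrary maps. Our theorems do not exclude a simulation that both exploits rounding and preprocesses the whole truth table of the local functions. The natural communication model for that case is Pătraşcu's multiphase game. Polynomial lower bounds for the game would resolve long-standing problems about circuits with arbitrary gates (Ko and Weinstein, 2020). It is also open whether the error threshold in Theorem 3.5 can be made independent of the depth.

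## Appendix A. Proofs of the constructions

We use two kinds of heads. A *uniform* head has zero queries. After rescaling, it computes the exact sum of the visible values.

A *selection* head assigns an integer label $d_j$ to position $j$ and an integer target $g_i$ to position $i$. Its score is $\beta(2g_id_j-d_j^2)$, which equals $-\beta(d_j-g_i)^2$ up to a term independent of $j$. Suppose that some visible label matches the target. Then hardmax averages exactly over the matches, and softmax gives the other positions total weight at most $Ne^{-\beta}$. Outputs with no match are ignored.

Below, labels depend only on the position, and targets depend only on the position and $x$. The index $x$ is always distributed exactly by a uniform head. The answer is a sum of polynomially many terms, each passing through $O(1)$ selections and polynomially Lipschitz operations. Hence $\beta=O(\log(NR/\varepsilon))$ gives error $\varepsilon$.

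We extend functions of the integer $x$ by linear interpolation. The stated regularity bounds then follow from Lemma D.1.

### A.1 Proof of Proposition 3.1

For the stored tasks, a uniform head copies $x$ to the second coordinate of every position. In the second layer, data position $j$ has value $NZ_{xj}y_j$ and the question position has value $0$. A uniform head returns $f_Z(y,x)$. In the binary task, both heads return integers and the final map reduces modulo $2$.

For the in-context task, the first layer broadcasts $x$ with one head. With the other head, the position holding $Z_{ij}$ selects $y_j$. The second layer adds the values $\mathbf 1[i=x]Z_{ij}y_j$.

An MPC protocol broadcasts $x$ along a tree of degree $\Theta(N^\delta)$. In the in-context task, each $Z_{xj}$ is then sent to the machine holding $y_j$. The machines compute partial inner products and add them along the same tree. ∎

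### A.2 Proof of Proposition 4.2

Split the columns into consecutive groups $J$ of size $b$, allowing a shorter last group in part 1. Give data position $j$ the value $y_je_{j\bmod b}$, where the $e_i$ are standard basis vectors. One selection then retrieves the whole vector $y_J$, up to a known factor. The entries $(Z_{xj})_{j\in J}$ can be retrieved from a prefix in the same way.

*Part 1.* All $t+1$ question positions learn $x$ and divide the groups evenly. For each of its groups, a position retrieves $y_J$, retrieves or looks up $(Z_{xj})_{j\in J}$, and adds their inner product to a running total. A final layer adds the totals.

In the binary task, weighting the values by powers of two packs $\Theta(p)$ bits of $y$ into each coordinate. We scale the values so that the intended outputs are integers, and rounding removes the softmax error.

*Part 2.* Also split the rows into groups $I$ of size $b$. For each column group $J$ except the last, the $b$ data positions of the next group retrieve $y_J$. They share the $R/b$ blocks $Z_{I,J}$ among themselves. At step $s\in[R/b^2]$, the $a$-th of these positions handles row group number $(s-1)b+a$.

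To handle $Z_{I,J}$, a position selects the $b^2$ prefix positions of that block and adds $\log(2+y_j)$ to the score of entry $(i,j)$. It does so by including $(\log(2+y_j))_{j\in J}$ in its query, while the key of entry $(i,j)$ includes $e_{j\bmod b}$. The added scores are bounded, so they change the softmax error by only a constant factor. With values $Z_{ij}e_{i\bmod b}$, the output is, up to that error,
$$\frac{Z_{I,J}\,(2\cdot\mathbf 1+y_J)}{b\sum_{j\in J}(2+y_j)} .$$
The denominator is known to the position. A second layer repeats the operation with $y_J$ replaced by zero, and subtracting the numerators yields $Z_{I,J}y_J$.

Each step has a third layer for the question position. At the step that handles the row group containing $x$, it selects the positions handling that group and adds their products. It deals with the last column group itself, as in part 1. The total depth is $O(R/b^2)$. ∎

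## Appendix B. Proofs from Section 3.2

### B.1 Resampling one row

The following is a standard consequence of presampling. We include a proof.

**Lemma B.1.** Let $\Sigma$ be finite, let $Z$ be uniform in $\Sigma^R$, and let $a(Z)$ take at most $2^\sigma$ values, where $\sigma\ge1$. Draw $x\in[R]$ uniformly, and obtain $Z'$ by resampling coordinate $x$ of $Z$. For every family of decision trees $A_{a,x}$ that read at most $d\ge1$ coordinates,
$$\big|\Pr[A_{a(Z),x}(Z)=1]-\Pr[A_{a(Z),x}(Z')=1]\big|=O\Big(\sqrt{(\sigma+\log R)\,d/R}\Big).$$

*Proof.* Fix $\eta>0$. Call a distribution on $\Sigma^R$ *dense outside $I$* if its coordinates in $I$ are constant, and every assignment to a set $J$ disjoint from $I$ has probability at most $(e^\eta/|\Sigma|)^{|J|}$.

Compare such a distribution with the one that has the same constants on $I$ and is uniform elsewhere. Each leaf of a depth-$d$ tree is at most $e^{\eta d}$ times as likely under the former. The two leaf distributions therefore have total variation distance at most $1-e^{-\eta d}\le\eta d$.

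Resampling a coordinate outside $I$ preserves both density and the constants. So if $Z$ is dense outside $I$ and $a(Z)$ is constant, the difference in the lemma is at most $2\eta d+|I|/R$.

We now partition each fiber of $a$. While its remaining part $\Omega$ has uniform measure at least $2^{-\sigma}/R$, choose a maximal set $I$ for which some assignment $\xi$ satisfies
$$\Pr_{Z\in\Omega}[Z_I=\xi]\ge(e^\eta/|\Sigma|)^{|I|}.$$
The empty set qualifies, so $I$ exists. Remove the piece $\{Z\in\Omega:Z_I=\xi\}$.

By maximality, the uniform distribution on this piece is dense outside $I$. The displayed probability is at most $2^\sigma R\,|\Sigma|^{-|I|}$, so $|I|\le\ln(2^\sigma R)/\eta$. The leftovers of all fibers have total measure at most $1/R$.

The difference in the lemma is thus at most $2\eta d+\ln(2^\sigma R)/(\eta R)+1/R$. Optimizing $\eta$ completes the proof. ∎

### B.2 Proof of Theorem 3.3

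Call $Z$ *easy* if some transformer as in the theorem has $(t+1)mHLp<cn$, and fix one such transformer for each easy $Z$. Let $\pi$ be the probability that $Z$ is easy. We must show that $\pi=O(1/n)$, so we may assume that $n$ is large.

For easy $Z$, let $a(Z,y)$ list $m,H,L,p,t$, the program of Definition 3.2, and all keys and values at the data positions on input $y$. By causality, this string does not depend on $x$. For other $Z$, let $a(Z,y)=\bot$. The string has $\sigma=O(P+n^2)=O(P)$ bits.

**A two-party protocol.** Suppose that $a\ne\bot$. Both parties know the dimensions. Alice holds the program, $x$, and a table $Y\in\{0,1\}^{R\times n}$. Bob holds the keys and values at the data positions.

Alice simulates the question positions, answering the program's reads from $Y$. If an evaluation diverges, attempts more than $P$ reads, or returns a malformed vector, she uses the zero vector.

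To evaluate a head, Alice sends its query $q$. Bob returns the log-normalizer $\lambda_B$ and the softmax average $o_B$ over his positions, each to within $2^{-4p}$ per coordinate. This costs $O(mp)$ bits. Let $\lambda_A,o_A$ be the corresponding quantities for Alice's visible positions. The exact output is
$$w\,o_B+(1-w)\,o_A,\qquad w=\frac1{1+e^{\lambda_A-\lambda_B}} .$$
Alice now knows each coordinate to within $2^{-p}/4$, so at most one rounding threshold $\theta$ per coordinate is in doubt. She sends $\theta$.

The rounding of coordinate $r$ is decided by the sign of $\sum_j e^{q^\top k_j}(v_{j,r}-\theta)$. This is a comparison between a real number known to Alice and one known to Bob. Both numbers lie in a fixed set of size $2^{O(n^2)}$, so the parties can compare their ranks in that set.

Two $b$-bit integers can be compared with public coins, error $\zeta$, and $O(\log(b/\zeta))$ bits of communication (Nisan, 1993). With $\zeta=1/(100n)$, each comparison costs $O(\log n)=O(p)$ bits.

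At the end, Alice announces the output bit. The protocol uses $O((t+1)mHLp)$ bits, which is at most $n/4$ for small $c$. With probability at least $0.99$, all comparisons are correct.

**The test.** Accept if $a\ne\bot$ and the announced bit equals $\langle Y_x,y\rangle\bmod2$. For fixed $y$, $a$, $x$, and coins, this test is a decision tree that reads at most $5(t+1)HLP+1\le nP$ rows of $Y$.

If $Y=Z$, the test accepts with probability at least $(2/3-0.01)\pi$.

Now let $Y=Z'$, with row $x$ resampled and $a$ still computed from $Z$. Fix an easy $Z$, the index $x$, and the coins. What remains is a deterministic protocol in which Alice's input is $Z'_x$ and Bob's input is $y$. These inputs are independent and uniform.

The protocol partitions the inputs into at most $2^{n/4}$ rectangles. Inner product modulo $2$ has discrepancy at most $2^{-n/2}$ on each rectangle (Chor and Goldreich, 1988). The protocol is therefore correct with probability at most $1/2+2^{-n/4}\le0.51$. So the test accepts with probability at most $0.51\pi$.

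Apply Lemma B.1 for each $y$ and each choice of coins, and average. This gives
$$0.14\,\pi\le O\big(\sqrt{P\cdot nP/P^4}\big)=O(\sqrt n/P)=O(1/n). \qquad ∎$$

## Appendix C. Proofs from Section 3.3

### C.1 A low-dimensional family of gradients

Fix $y$ and run the transformer on all $R$ questions. By causality, the prefix and data positions perform the same computation in every run.

Write $\dot w$ for the Jacobian of a vector $w$ with respect to $y$. Differentiating a head with $S_i$ held fixed gives
$$\dot o_i=C_i\dot q_i+\sum_{j\in S_i}a_{ij}\big(\dot v_j+(v_j-o_i)\,q_i^\top\dot k_j\big), \tag{2}$$
where
$$a_{ij}=e^{q_i^\top k_j-\lambda_i},\qquad C_i=\sum_{j\in S_i}a_{ij}(v_j-o_i)k_j^\top\in\mathbb R^{m\times m}.$$

Suppose that each evaluation $b=G(a)$ of an element-wise map is assigned a matrix $A$. An evaluation at a data position receives a single matrix for all questions. Define *formal Jacobians* by the rule $\dot b=A\dot a$ together with (2), starting from:

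- $\dot X_j^0=e_1e_j^\top$ at the $j$-th data position;
- zero for every vector in the prefix;
- zero for the initial states of $x$ and of blank tokens.

The *formal gradient matrix* has as its row $x$ the formal Jacobian of the output on question $x$. The *pattern* records, for each head evaluation outside the prefix, which data positions belong to $S_i$.

**Lemma C.1.** For each choice of $n,R,m,H,L,t$ and each pattern, there is a locally Lipschitz map $\Phi:\mathbb R^D\to\mathbb R^{R\times n}$, with $D\le\mathcal D$, whose image contains every formal gradient matrix with that pattern. The map is built from polynomials, $\min$, and $\exp$. It does not depend on the transformer or on the prefix.

*Proof.* The argument $\theta$ of $\Phi$ consists of the following parameters.

- For each data position $j$, layer, and head: vectors $q_j,k_j,v_j,o_j\in\mathbb R^m$, a scalar $\lambda_j$, and three $m\times m$ matrices $A_j^Q,A_j^K,A_j^V$.
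- For each data position $j$ and layer: an $m\times(H+1)m$ matrix $F_j$.
- For each question $x$ and each of its $(t+1)LH$ head evaluations $c$ at question positions: vectors $q_c,o_c,\alpha_c\in\mathbb R^m$ and a scalar $\lambda_c$.

Their number is
$$D=nL\big(H(3m^2+4m+1)+(H+1)m^2\big)+R(t+1)LH(3m+1)\le\mathcal D .$$

Set $J_j^0=e_1e_j^\top$. For $S\subseteq[n]$, use the parameters of layer $\ell$ and head $h$ to define
$$W^{\ell,h}(q,o,\lambda;S)=\sum_{j\in S}e^{\min\{0,\;q^\top k_j-\lambda\}}\big(A_j^V+(v_j-o)\,q^\top A_j^K\big)J_j^{\ell-1}.$$
With the subsets of $[n]$ prescribed by the pattern, put
$$O_j^{\ell,h}=A_j^QJ_j^{\ell-1}+W^{\ell,h}(q_j,o_j,\lambda_j;S_j),\qquad J_j^\ell=F_j\,\big[J_j^{\ell-1};O_j^{\ell,1};\dots;O_j^{\ell,H}\big],$$
where semicolons denote vertical stacking. Row $x$ of $\Phi(\theta)$ is
$$\sum_c\alpha_c^\top\,W^{\ell(c),h(c)}(q_c,o_c,\lambda_c;S_c), \tag{3}$$
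summed over the head evaluations at the question positions for $x$.

Given a formal gradient matrix, take all $q,k,v,o,\lambda$ from the runs. Take $A_j^K,A_j^V,F_j$ to be the matrices assigned to the key map, the value map, and $\phi_j^\ell$. Take $A_j^Q$ to be $C_j$ times the matrix assigned to the query map.

Attention weights are at most one, so the minimum has no effect. Prefix positions contribute zero to the sum in (2). Induction on $\ell$ now gives $J_j^\ell=\dot X_j^\ell$. Moreover, for every head evaluation, the corresponding $W$ is exactly the contribution of the data positions to the sum in (2).

Fix $x$ and order the operations at the question positions as they are executed. Each formal Jacobian there is a sum of earlier formal Jacobians at question positions, multiplied on the left by matrices. A head evaluation also adds its term $W$. The same description applies to generated tokens, and the initial Jacobian of $x$ is zero. Unrolling the recursion expresses the Jacobian of the scalar output in the form (3), for suitable $\alpha_c$. ∎

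### C.2 A chain rule for Lipschitz maps

An element-wise map need not be differentiable at its argument. The next lemma supplies a matrix nevertheless.

**Lemma C.2.** Suppose that matrices $M,J$ satisfy $\|Mz\|\le B\|Jz\|+\eta\|z\|$ for all $z$, where $B,\eta\ge0$. Then $M=AJ+E$ for some $A,E$ with $\|A\|\le\sqrt2B$ and $\|E\|\le\sqrt2\eta$.

*Proof.* The linear map $(BJz,\eta z)\mapsto Mz$ is well defined and has norm at most $\sqrt2$. Extend it by zero on the orthogonal complement of its domain, and write the extension in blocks as $(A',E')$. Take $A=BA'$ and $E=\eta E'$. ∎

### C.3 Proof of Theorem 3.4

Let $\mathcal E$ be the union of the images of $\Phi$ over all patterns and all $m,H,L,t$ with $\mathcal D<Rn$. This union is finite. A locally Lipschitz image of $\mathbb R^D$ in $\mathbb R^{Rn}$ is null when $D<Rn$, so $\mathcal E$ is null.

The set $\mathcal E$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, a definable set with empty interior is nowhere dense (van den Dries, 1998). Hence $\mathcal E$ is nowhere dense.

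Consider a transformer that computes $f_Z$ for all $x$ and all $y$ in a set $Y$ of positive measure. For each $y\in Y$, record all sets $S_i$ in all $R$ runs. Also record, for each evaluation of an element-wise map, the first Lipschitz piece that contains its argument. There are countably many possible records, so one of them occurs on a set $Y'$ of positive outer measure.

Freeze the sets $S_i$ according to this record. Replace each element-wise map by a Lipschitz extension of its recorded piece to the whole space. The replacements at the question positions may depend on $x$. By causality, those at the prefix and data positions do not.

In the modified computation, every intermediate vector is locally Lipschitz in $y$, and the outputs are unchanged on $Y'$. The set $Y''$ on which all $R$ outputs are correct is closed and contains $Y'$, so it has positive measure.

By the theorems of Lebesgue and Rademacher, $Y''$ has a density point at which all intermediate vectors are differentiable. A function that vanishes on $Y''$ and is differentiable at this point has zero derivative there. So the gradient of the output on question $x$ is row $x$ of $Z$.

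For an evaluation $b=G(a)$ with $G$ now $B$-Lipschitz, difference quotients give $\|\dot bz\|\le B\|\dot az\|$ for all $z$. Lemma C.2 with $\eta=0$ gives $\dot b=A\dot a$. The true Jacobians are therefore formal Jacobians, and Lemma C.1 places $Z$ in the image of some $\Phi$. If $\mathcal D<Rn$, then $Z\in\mathcal E$. ∎

## Appendix D. Proofs from Section 3.4

### D.1 Regular maps

**Lemma D.1** (cf. Hartman, 1959; Veselý and Zajíček, 1989). The concatenation of $k$ maps that are $\Lambda$-regular is $k\Lambda$-regular. If $U$ is $\Lambda$-regular and $G$ is $B$-regular on a convex set containing the image of $U$, then $G\circ U$ is $3B\Lambda$-regular.

*Proof.* For a concatenation, add the controls.

For a composition, let $\gamma_U,\gamma_G$ be the controls. Put $c=sa+(1-s)b$ and $\bar U=sU(a)+(1-s)U(b)$, so that $\bar U-U(c)=\Delta_U$. Then
$$\begin{aligned}\|\Delta_{G\circ U}\|&\le s\gamma_G(U(a))+(1-s)\gamma_G(U(b))-\gamma_G(\bar U)+B\|\Delta_U\|\\&\le\Delta_{\gamma_G\circ U}+2B\|\Delta_U\|.\end{aligned}$$
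So $\gamma_G\circ U+2B\gamma_U$ is a control, and it is $3B\Lambda$-Lipschitz. ∎

**Lemma D.2.** Let $U$ be $\Lambda$-regular on $[-1,1]^n$. Let $\mathrm{err}\ge0$ be a measurable function on this cube with mean at most $\mu$, and let $0<r\le1/(2n)$. There is a point $y\in(-1+r,1-r)^n$ at which $U$ is differentiable and the following hold:

1. $\|U(y+z)-U(y)-\dot Uz\|\le8n\Lambda r^2$ whenever $\|z\|_1\le r$;
2. $\mathrm{err}(y)+\sum_j\mathrm{err}(y+re_j)\le16n\mu$.

*Proof.* Let $\gamma$ be a control for $U$. It is convex, so
$$s(y)=\sum_{j=1}^n\big(\gamma(y+re_j)+\gamma(y-re_j)-2\gamma(y)\big)\ge0 .$$
Draw $y$ uniformly from $(-1+r,1-r)^n$. As a function of $u=y_j$, the $j$-th summand has the form $g(u)-g(u-r)$ with $|g|\le\Lambda r$. Its integral over $u$ telescopes to at most $2\Lambda r^2$. The interval has length at least one, so $\mathbb E\,s\le2n\Lambda r^2$.

The smaller cube has at least half the volume of the full cube. So the sum in item 2 has mean at most $2(n+1)\mu\le4n\mu$. By Markov's inequality, with probability at least $1/2$ both item 2 and $s(y)\le8n\Lambda r^2$ hold. Choose such a point at which $U$ and $\gamma$ are differentiable.

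The remainder $\rho(z)=\gamma(y+z)-\gamma(y)-\dot\gamma z$ is convex and nonnegative. Its values at the points $\pm re_j$ add up to $s(y)$. Hence $\rho\le s(y)$ on their convex hull, which is the $\ell_1$ ball of radius $r$.

For each unit vector $w$, both functions $\gamma\pm w^\top U$ are convex and so have nonnegative remainders. The remainder of $U$ therefore has norm at most $\rho(z)$. This proves item 1. ∎

### D.2 Proof of Theorem 3.5

Fix $B,m,H,L,t$ with $\mathcal D\le Rn/2$. Then $m,H,L,t+1\le N$. Put $\kappa=2BNR$ and $\varepsilon=\kappa^{-CL}$. Constants hidden in $O(\cdot)$ below are absolute and independent of $C$. All heads use causal softmax, so there is a single pattern and a single map $\Phi$.

Suppose that some transformer with these parameters has mean error at most $\varepsilon$ for $Z$. We show that $Z$ is close to the image under $\Phi$ of a fixed box.

**Step 1: the computation is regular.** The first and second partial derivatives of softmax are bounded by constants. On the product of balls of radius $B$, a head is therefore a $\kappa^{O(1)}$-regular function of its query, keys, and values.

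By Lemma D.1, each layer multiplies the regularity constant of the states, as functions of $y$, by $\kappa^{O(1)}$. Let $U(y)$ concatenate all intermediate vectors of all $R$ runs. Then $U$ is $\Lambda$-regular with $\Lambda=\kappa^{O(L)}$.

**Step 2: linearization.** Apply Lemma D.2 with
$$\mathrm{err}(y)=\sum_x|T(y,x)-f_Z(y,x)|,\qquad \mu=R\varepsilon,\qquad r=\sqrt\varepsilon .$$
Write $\omega=8n\Lambda r^2$. At the resulting point,
$$\Big|\frac{\partial T(y,x)}{\partial y_j}-Z_{xj}\Big|\le\frac{\omega+16nR\varepsilon}{r}\le\kappa^{O(L)}\sqrt\varepsilon . \tag{4}$$

Let $b=G(a)$ be an evaluation of an element-wise map, and let $z$ be a unit vector. The displacement $rz/\sqrt n$ has $\ell_1$ norm at most $r$. Item 1 of Lemma D.2 and the Lipschitz bound on $G$ give
$$\|\dot bz\|\le B\|\dot az\|+(B+1)\,\omega\sqrt n/r .$$
By Lemma C.2, $\dot b=A\dot a+E$ with $\|A\|\le\kappa$ and $\|E\|\le\kappa^{O(L)}\sqrt\varepsilon$.

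**Step 3: passing to formal Jacobians.** Form the formal Jacobians from these matrices $A$. One layer of the recursion is a linear map of norm $\kappa^{O(1)}$. Because the extra tokens are blank, the recursion has only $L$ layers. Dropping the terms $E$ thus changes the gradients by at most $\kappa^{O(L)}\sqrt\varepsilon$.

By (4) and Lemma C.1, there is a parameter vector $\theta$ with
$$\max_{x,j}|Z_{xj}-\Phi(\theta)_{xj}|\le\xi,\qquad \xi:=\kappa^{c_0L}\sqrt\varepsilon,$$
where $c_0$ is an absolute constant.

Each $\alpha_c$ is the coefficient with which the output of head evaluation $c$ enters the final formal Jacobian, so $\|\alpha_c\|\le\kappa^{O(L)}$. All other parameters have magnitude $\kappa^{O(1)}$, since $\|C_i\|\le2B^2$ and $|\lambda_i|\le B^2+\log(N+t)$. Let $\Theta$ be the box defined by these bounds. It does not depend on $Z$ or on the transformer.

**Step 4: covering.** The function $u\mapsto e^{\min\{0,u\}}$ is bounded by $1$ and is $1$-Lipschitz. On $\Theta$, each layer in the definition of $\Phi$ therefore multiplies the stacked matrices $J_j^{\ell-1}$ by a matrix whose norm, and whose Lipschitz constant in $\theta$, are $\kappa^{O(1)}$. Expression (3) is linear in the $\alpha_c$. Hence $\Phi$ is $\kappa^{O(L)}$-Lipschitz on $\Theta$.

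Take $C$ large enough that $\xi\le1$. A grid on $\Theta$ yields at most $(\Gamma/\xi)^D$ matrices, where $\Gamma=\kappa^{O(L)}$, that approximate every point of $\Phi(\Theta)$ entrywise to within $\xi$. The matrix $Z$ lies entrywise within $2\xi$ of one of them.

A uniform matrix has this property with probability at most
$$(\Gamma/\xi)^{Rn/2}\,(2\xi)^{Rn}=(4\Gamma\xi)^{Rn/2}.$$
For a large enough absolute constant $C$, we have $4\Gamma\xi\le\kappa^{-20}$, so this probability is at most $\kappa^{-10}$.

Finally, sum over the at most $N^4$ choices of $(m,H,L,t)$ and over all integers $B\ge1$. The total is at most $N^4\sum_{B\ge1}(2BN)^{-10}\le1/N$. ∎
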